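# THE COST OF UNKNOWN LATENT SCALES IN LEARNING SPARSE DIFFERENTIAL NETWORKS FROM MULTI-SOURCE NON-PARANORMAL DATA

Claude

*Autonomous unpublished manuscript*

**Abstract:** Rank-based methods can learn a fixed number of differences between two $d$-dimensional precision matrices from order $\log d$ observations, provided both latent covariance matrices have unit diagonal. This normalization has been described as involving no loss of generality. We show that dropping it can raise the sample size exponentially. We construct well-conditioned models with an identifiable differential network, one changed edge, and all but one of the $2d$ latent variances equal to one, for which every method needs order $\sqrt{d\log d}$ observations. More generally, we determine the minimax Frobenius error and the threshold for sign recovery, up to constants. They depend on the two sample sizes, the mismatch of scales and an identifiability margin. The bounds match when the eigenvalues are bounded, the margin is below an absolute constant, the number $s$ of changed entries is at least eight, and $s^2\log d$ is small relative to $d$ and to both sample sizes. Sources may contain as few as two observations. The rate-optimal estimator uses exhaustive search. For fixed signal strength and margin, a polynomial-time estimator attains the optimal sample size under a slightly stronger identifiability condition.

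*Key words and phrases:* Differential network analysis, heterogeneous data, minimax lower bound, non-paranormal models, weak instruments.

## 1. Introduction

A differential network records how the conditional dependencies of a system change between two conditions. For Gaussian data with covariance matrices $\Sigma$ and $\Sigma'$, it is the matrix $\Delta^*=\Sigma^{-1}-(\Sigma')^{-1}$. Direct estimators require only that $\Delta^*$ be sparse, so the two networks themselves may be dense (Zhao et al., 2014; Yuan et al., 2017).

When $\Delta^*$ has $s$ nonzero entries, Cai and Zhang (2021) obtain Frobenius error of order $\sqrt{s\log d/m}$ from $m$ Gaussian observations per group, assuming in particular bounded eigenvalues and bounded $\|\Delta^*\|_F$. Zhao et al. (2024) give a minimax rate for a Gaussian differential network problem, and Gangrade et al. (2017) give lower bounds for detecting structural changes. In these works the two groups are measured on a common scale. The copula extension of Cai and Zhang (2021) also uses the same marginal transformations in both groups.

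Nikahd and Motahari (2025) allow each group to consist of several datasets, each with its own unknown increasing transformations. Under an irrepresentability condition, they recover the signs of $\Delta^*$ from order $\log d$ observations for fixed $s$ and signal strength. They assume that both $\Sigma$ and $\Sigma'$ have unit diagonal, and their Section 2.5 describes this as involving no loss of generality.

For a single graph the normalization is indeed free, and rank-based methods attain the Gaussian rates (Liu et al., 2012; Xue and Zou, 2012). For two graphs, only a *common* rescaling is sure to preserve the support of $\Delta^*$. One of the two matrices can therefore be normalized, but a sparse change of the precision matrix generally alters the variances of the other. Heterogeneous transformations erase these variances from the data. We ask how much of the logarithmic guarantee survives.

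The answer is related to inference with many weak instruments, where the signal must dominate the square root of the number of instruments (Ye et al., 2021; Mikusheva and Sun, 2022). In our problem each unknown scale is a ratio of two long, weak regression vectors. We estimate it by the split-sample device of Angrist and Krueger (1995). Here, however, the relevant regressions are not known in advance, and only ranks within sources are available. We know of no earlier minimax result for differential networks with unknown relative scales.

### 1.1 Our contribution

Let $m\ge m'$ be the total sample sizes. Let $\eta$ bound the mismatch between the latent standard deviations, and let $\gamma$ be the identifiability margin of Section 2.2. Define

$$
\epsilon_0=\sqrt{\frac{\log d}{m'}},\qquad
\epsilon_1=\frac1\gamma\sqrt{\frac{\log d}{m'}}+\frac1{\gamma^2}\sqrt{\frac{d\log d}{mm'}},\qquad
\epsilon=\epsilon_0+\min\{1,\eta,\epsilon_1\},
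\tag{1.1}
$$

with $\epsilon_1=\infty$ when $\gamma=0$. All results assume bounded eigenvalues.

First, we prove a lower bound (Theorem 1). For large $d$, small $\gamma$, $8\le s\le\sqrt d/2$ and $m'\ge\log d$, no estimator has Frobenius error of smaller order than $\sqrt s\,\epsilon$. Nor can any estimator reliably locate changes whose size is a small multiple of $\epsilon$. The term involving $d\log d$ already arises from one changed edge and one non-unit variance. The theorems of Nikahd and Motahari (2025) concern $\eta=0$ and are not contradicted. Our result shows that no method can extend their logarithmic guarantee to a fixed $\eta>0$.

Second, we show that the bound is sharp when $s^2\log d\le c\min\{m',d\}$ (Theorem 2). The estimator uses only comparisons within sources, needs no irrepresentability condition, and searches over supports.

Third, we give a polynomial-time estimator whose entrywise error is of order $\epsilon$ plus an approximation term (Theorem 3). In the regime of Corollary 1 that term is harmless, and changes of size $\theta$ can be recovered precisely when $mm'$ is at least of order $d\log d/(\gamma^4\theta^2)$.

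Section 2 gives the model, the estimators and the theorems. Section 3 presents the hard example and its consequences, and Section 4 concludes. All proofs are in the Supplementary Material at the end.

### 1.2 Notations

We write $[d]=\{1,\dots,d\}$. For a matrix $A$, the operator norm, Frobenius norm and largest absolute entry are $\|A\|$, $\|A\|_F$ and $\|A\|_\infty$. For vectors, $\|\cdot\|$ is the Euclidean norm. Submatrices are written $A_{UV}$ and $A_{:,U}$, and $\langle A,B\rangle=\operatorname{tr}(AB^\top)$.

For $\mathcal F\subseteq[d]^2$, the matrix $A_{\mathcal F}$ agrees with $A$ on $\mathcal F$ and vanishes elsewhere. If $\mathcal F$ is symmetric, $\operatorname{nd}(\mathcal F)$ is the set of nodes occurring in it, so $|\operatorname{nd}(\mathcal F)|\le|\mathcal F|$. An edge of a symmetric matrix $A$ is a pair $\{i,j\}$ with $i\ne j$ and $A_{ij}\ne0$. Positive constants $c,C$ depend only on the eigenvalue bound $K$ and may change between occurrences.

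## 2. Material and Methods

### 2.1 Heterogeneous non-paranormal datasets

The first group consists of $m$ observations divided into known sources, each of size at least two. For source $r$ there are unknown strictly increasing functions $f_{r1},\dots,f_{rd}$ such that each of its observations $x$ satisfies
$$(f_{r1}(x_1),\dots,f_{rd}(x_d))\sim N(0,\Sigma).$$
The second group is defined likewise, with $m'$ observations, covariance $\Sigma'$ and its own transformations. All observations are independent. We label the groups so that $m\ge m'$.

### 2.2 Problem setting

Rescaling both latent vectors by one positive diagonal matrix preserves the signs of $\Delta^*$. We therefore write
$$\Sigma=R,\qquad \Sigma'=DR'D,\qquad D=\operatorname{diag}(\sigma_1,\dots,\sigma_d),$$
where $R,R'$ are correlation matrices and $\sigma_j>0$. Put $\Omega=\Sigma^{-1}$ and $\Omega'=(\Sigma')^{-1}$. Let $\mathcal A^*$ be the support of $\Delta^*=\Omega-\Omega'$, let $S=\operatorname{nd}(\mathcal A^*)$, and let $\theta^*$ be the smallest nonzero absolute entry of $\Delta^*$, with $\theta^*=\infty$ if $\Delta^*=0$.

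Fix $d\ge3$, $K\ge3$, integers $s\ge1$ and $L\ge\max\{2s,4\}$, and parameters $\eta\in[0,\infty]$ and $\gamma\ge0$. The class $\mathcal P$ consists of the models satisfying the following conditions.

- **(A1)** The eigenvalues of $\Sigma$ and $\Sigma'$ lie in $[1/K,K]$, and $|\mathcal A^*|\le s$.
- **(A2)** $|\sigma_j-1|\le\eta$ for every $j$.
- **(A3)** $\|\Omega_{U^c,i}\|\ge\gamma$ whenever $i\in U$ and $|U|\le L$.

The unit-diagonal model is $\eta=0$, while $\eta=\infty$ makes (A2) vacuous. Condition (A3), which is vacuous for $\gamma=0$, says that each node retains some connectivity after a few of its neighbors are removed. Without such a condition, rescaling a node of small degree is itself a sparse change, and it leaves no trace in the data.

Every $\sigma_j$ lies in the interval $\mathcal I=[1-\eta,1+\eta]\cap[K^{-1/2},K^{1/2}]$. The eigenvalues of $R$ and $R'$ lie in $[K^{-2},K^2]$.

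### 2.3 Proposed algorithms

For a set $U$ with complement $V$, define
$$P=(R_{UU})^{-1},\qquad B=R_{VU}P,\qquad v_j=1-R_{jU}PR_{Uj}\quad(j\in V).$$
Let $b_i$, $i\in U$, be the columns of $B$. Primed quantities are defined from $R'$ in the same way.

**Lemma 1.** *Consider a model in $\mathcal P$ and a set $U$ with $|U|\le L$. Then $\|b_i\|\ge\gamma/K$ for $i\in U$. If also $U\supseteq S$, then*
$$\sigma_j^2=v_j/v_j'\ \ (j\in V),\qquad D_{VV}b_i'=\sigma_ib_i\ \ (i\in U),\qquad \Delta^*_{UU}=P-D_{UU}^{-1}P'D_{UU}^{-1}.\tag{2.1}$$

**Remark 1.** If $\gamma>0$, the pair $(R,R')$ determines $D$ and $\Delta^*$ within $\mathcal P$. To see this for two candidate models, apply (2.1) to the union of their sets $S$.

Section 2.4 constructs three independent estimates of each correlation matrix, which we call batches. A hat denotes substitution of such an estimate. Undefined quantities are given arbitrary values, except that $w_i$ below is always a unit vector.

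**Algorithm 1 (search over supports).** The inputs are $K,s,\eta$ and a number $\theta\ge0$. Perform steps 1–4 for each nonempty $U$ with $|U|\le2s$.

1. From batch 1, set $w_i=\hat b_i/\|\hat b_i\|$ for $i\in U$.
2. From batch 2, set $\hat\sigma_j=(\hat v_j/\hat v_j')^{1/2}$ for $j\in V$. These form the diagonal matrix $\hat D_{VV}$.
3. From batch 3, set $\hat\mu_i=\langle w_i,\hat b_i\rangle$ and $\hat\mu_i'=\langle w_i,\hat D_{VV}\hat b_i'\rangle$ for $i\in U$. Let $\hat\sigma_i$ minimize $|\hat\mu_i'-t\hat\mu_i|$ over $t\in\mathcal I$.
4. From batch 3, set $\hat\Delta^U_{ij}=\hat P_{ij}-\hat P'_{ij}/(\hat\sigma_i\hat\sigma_j)$ for $i,j\in U$.

A candidate is a symmetric set $\mathcal A\subseteq[d]^2$ with $|\mathcal A|\le s$, together with a symmetric matrix $\Theta$ that vanishes outside $\mathcal A$ and satisfies $|\Theta_{ij}|\ge\theta$ on $\mathcal A$. Return a candidate $(\hat{\mathcal A},\hat\Delta)$ minimizing
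$$\Psi(\mathcal A,\Theta)=\max_{\mathcal F}\ |\mathcal F|^{-1/2}\big\|(\hat\Delta^{\operatorname{nd}(\mathcal A\cup\mathcal F)}-\Theta)_{\mathcal F}\big\|_F,$$
where $\mathcal F$ ranges over nonempty symmetric sets with $|\mathcal A\cup\mathcal F|\le2s$.

Algorithm 1 examines $d^{O(s)}$ sets. The next algorithm uses forward selection instead. Its termination follows from a bounded potential, as in Bresler (2015).

**Algorithm 2 (polynomial time).** The inputs are $K,L,\eta$. Put $\kappa=8K/\sqrt L$. For each $i\le j$, proceed as follows.

1. Start from $U=\{i,j\}$. While $|U|<L$ and one of the batch 2 vectors $\hat b_i,\hat b_j,\hat b_i',\hat b_j'$ has a coordinate exceeding $\kappa$ in absolute value, add the index of that coordinate to $U$ and recompute.
2. For the final $U$, perform steps 1, 3 and 4 of Algorithm 1 with $\hat D_{VV}=I$. Set $\tilde\Delta_{ij}=\tilde\Delta_{ji}=\hat\Delta^U_{ij}$.

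Algorithm 2 uses $O(md^2+d^3L^3)$ arithmetic operations.

### 2.4 Correlation matrix estimation

Pair off the observations within each source, and record the coordinatewise signs of each difference. In the first group this gives at least $m/3$ independent copies of $\xi=\operatorname{sign}(Z)$, where $Z\sim N(0,R)$. Form three batches of size $\lfloor m/9\rfloor$, and treat the second group likewise.

For a batch $\xi_1,\dots,\xi_n$, put $\hat\tau=n^{-1}\sum_l\xi_l\xi_l^\top$. Its mean $\tau$ satisfies $R_{ij}=\sin(\pi\tau_{ij}/2)$. With $\lambda=\sqrt{8\log d/n}$, define
$$\hat R_{ij}=\begin{cases}\pi\hat\tau_{ij}/2,&|\hat\tau_{ij}|\le2\lambda,\\ \sin(\pi\hat\tau_{ij}/2),&\text{otherwise.}\end{cases}$$
The linear piece stops Taylor remainders from accumulating over many weak correlations.

The upper bounds assume
$$L^2\log d\le c_0\min\{m',d\},\tag{2.2}$$
where $c_0>0$ is a sufficiently small constant depending only on $K$.

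**Lemma 2.** *Assume (A1) and (2.2). For a batch of size $n$, let $E=\hat R-R$. There is an event $\mathcal G$ of probability at least $1-Cd^{-2}$ with the following properties. The same holds for $R'$.*

*(a) Fix $U$ with $|U|\le L$ and an integer $1\le\ell\le L$. Let $\{A_i\}$ be at most $\ell$ fixed matrices whose $V\times V$ blocks are diagonal, with $\|\sum_i\alpha_iA_i\|_F\le\|\alpha\|$ for all $\alpha$. Then*
$$\mathbb P\Big(\mathcal G\cap\Big\{\sum_i\langle A_i,E\rangle^2>C\,\frac{\ell\log d}{n}\Big\}\Big)\le2d^{-5\ell}.$$

*(b) On $\mathcal G$, every $U$ with $|U|\le L+1$ satisfies*
$$\|E_{UU}\|\le C\sqrt{L\log d/n},\qquad \|E_{:,U}\|\le C\sqrt{d/n}.$$

Lemmas 1 and 2 are proved in Sections S1 and S2.

### 2.5 Sample complexity analysis

The following results hold for every division of the groups into sources of size at least two.

**Theorem 1.** *There are absolute constants $c_1,\gamma_0\in(0,1)$ and $d_0$ with the following property. Suppose $d\ge d_0$, $\gamma\le\gamma_0$, $L\le\sqrt d$ and $m'\ge\log d$. Let $\bar\Delta$ be any estimator.*

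*(i) If $s\ge8$, then under some model in $\mathcal P$ we have $\|\bar\Delta-\Delta^*\|_F\ge c_1\sqrt s\,\epsilon$ with probability at least $1/2$.*

*(ii) If $s\ge8$, then under some model in $\mathcal P$ with $\theta^*\ge c_1\epsilon$, the edge set of $\bar\Delta$ is wrong with probability at least $1/2$.*

*(iii) If $s\ge3$ and $\eta>0$, the same failure occurs under a model in $\mathcal P$ with $\theta^*\ge c_1\min\{1,\eta,\epsilon_1\}$, exactly one changed edge, and exactly one $\sigma_j$ different from one.*

*In these models the transformations are linear and are shared by all sources within a group.*

The construction is in Section 3.1 and the proof is in Section S3.

**Theorem 2.** *Assume (2.2), and run Algorithm 1 with $0\le\theta\le\theta^*$. Under every model in $\mathcal P$, with probability at least $1-Cd^{-2}$,*
$$\|\hat\Delta-\Delta^*\|_F\le C\sqrt s\,\epsilon.$$
*If also $\theta\ge C\epsilon$, then $\operatorname{sign}(\hat\Delta)=\operatorname{sign}(\Delta^*)$ on the same event.*

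One may take $L=\max\{2s,4\}$ here. The choice $\theta=0$ gives the Frobenius bound without a signal strength condition. The proof is in Section S5.

**Theorem 3.** *Assume (2.2) and $\gamma>0$. Under every model in $\mathcal P$, with probability at least $1-Cd^{-2}$, Algorithm 2 satisfies*
$$\|\tilde\Delta-\Delta^*\|_\infty\le C\big(\epsilon+\gamma^{-1}\sqrt{s/L}\big).$$

The proof is in Section S6.

## 3. Results

### 3.1 A family of hard models

Let $k=\lfloor d/8\rfloor$, $q=d-4k$ and $0<\delta\le1/10$. Define
$$H_\rho=\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix},\qquad H=\operatorname{diag}(H_{1/2},H_{1/2}),\qquad a=(1,-2-\delta,1,-2-\delta)^\top.$$
Fix $G\in\mathbb R^{q\times k}$. In the first group, take independent *head* blocks $x_1,\dots,x_k\sim N(0,H)$ and a *tail*
$$y=Gz+e,\qquad z_b=a^\top x_b,$$
where $e\sim N(0,I_q)$ is independent of the heads.

In the second group, replace $H$ by $\tilde H$ in the blocks belonging to a set $J\subseteq[k]$. We use two choices:
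$$\text{hidden: }\ \tilde H=D_\delta HD_\delta,\quad D_\delta=\operatorname{diag}(1+\delta,1,1,1);\qquad\text{visible: }\ \tilde H=\operatorname{diag}(H_{1/2+\delta},H_{1/2-\delta}).$$
In both cases
$$a^\top\tilde Ha=a^\top Ha.\tag{3.1}$$
For the hidden choice the difference is $(1+\delta)^2-1-\delta(2+\delta)=0$. For the visible choice the changes in the two pairs cancel.

By (3.1), each $y_j$ has the same variance in both groups. The latent vector consists of the heads and the standardized $y_j$. Its only non-unit variances are those of the coordinates $x_{b1}$, $b\in J$, in the second group of the hidden family. The observed vector is $(x,y)$, except that these coordinates are divided by $1+\delta$.

The precision matrix of $(x,y)$ in the first group is
$$\begin{pmatrix}I_k\otimes H^{-1}+M^\top M&-M^\top\\-M&I_q\end{pmatrix},\qquad M=G\otimes a^\top.\tag{3.2}$$
Hence $\Delta^*$ does not depend on $G$. It equals $H^{-1}-\tilde H^{-1}$ on the blocks in $J$ and vanishes elsewhere.

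A hidden block has three nonzero entries: one diagonal entry $\frac43\{1-(1+\delta)^{-2}\}$, and one edge of weight $-\frac23\delta/(1+\delta)$. A visible block has eight. All these entries are at least $\delta/2$ in absolute value. For the visible block this holds because $1/(1-\rho^2)$ and $\rho/(1-\rho^2)$ have derivatives above $1/2$ on $[0.4,0.6]$.

In the hidden family, the observed heads have the same distribution for every $J$. The change can be seen only through their weak correlations with the tail. If both groups were measured on one scale, the sample variances would reveal $J$ after $O(\delta^{-2}\log d)$ observations.

The example also shows the effect of normalizing the groups separately. If $|J|=1$ and $G$ has no zero entries, then $\Delta^*$ has one edge, whereas $R^{-1}-(R')^{-1}=\Omega-D\Omega'D$ has at least $q\ge d/2$ edges.

### 3.2 Consequences for the sample size

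Under the conditions of Theorem 1(i) and Theorem 2, the minimax Frobenius error is of order $\sqrt s\,\epsilon$, and the threshold for sign recovery is of order $\epsilon$. When $\epsilon_0\to0$, the unit-diagonal rate therefore survives in only two cases. Either $\eta=O(\epsilon_0)$, or $\gamma$ is bounded below and the larger group has at least order $d$ observations.

**Corollary 1.** *There is a constant $C_1$, depending only on $K$, with the following property. Let $d\ge d_0$, $s\ge3$, $0<\gamma\le\gamma_0$ and $0<\theta\le c_1\min\{1,\eta\}$. Put $L=\lceil C_1s/(\gamma\theta)^2\rceil$ and assume (2.2). Consider the models in $\mathcal P$ with $\theta^*\ge\theta$.*

- *If $mm'\le c_1^2\,d\log d/(\gamma^4\theta^2)$, every estimator fails to recover the edge set with probability at least $1/2$ under one of these models.*
- *If $mm'\ge C_1\,d\log d/(\gamma^4\theta^2)$, thresholding the output of Algorithm 2 at $\theta/2$ recovers all signs with probability at least $1-Cd^{-2}$.*

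*Proof.* In the first case $c_1\epsilon_1\ge\theta$, so Theorem 1(iii) applies. In the second, (2.2) gives $\epsilon_0\le1/L\le\gamma\theta/C_1$. The bound of Theorem 3 is then at most $C\theta/\sqrt{C_1}$, which is below $\theta/2$ for large $C_1$. ∎

For equal groups, fixed $\theta$ and $\gamma$ as above, and $3\le s=o((d/\log d)^{1/4})$, the sample complexity is thus of order $\sqrt{d\log d}$. This order is the same whether each group comes from one source or from sources of size two.

## 4. Conclusions

Requiring unit variances in both groups supplies information that heterogeneous data do not contain directly. In a dense network, sparsity of the change can replace that information, at the cost quantified by (1.1).

Our results have three limitations. The upper bounds require (2.2). We do not know whether the full rate of Theorem 2 is attainable in polynomial time for growing $s$. Finally, the hard models change a diagonal entry along with the edge, so Theorem 1 does not cover the subclass in which the diagonal of $\Delta^*$ is known to vanish.

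## Supplementary Material

We use the Hoeffding, Bernstein and Hanson–Wright inequalities and standard net bounds (Vershynin, 2018). The constants $C$ do not depend on $c_0$ once $c_0$ is sufficiently small.

### S1. Proof of Lemma 1

In the first group, the regression matrix of the coordinates in $V$ on those in $U$ is $B=-\Omega_{VV}^{-1}\Omega_{VU}$. The bound on $\|b_i\|$ follows from (A1) and (A3).

If $U\supseteq S$, the rows of $\Omega$ and $\Omega'$ indexed by $V$ agree. The groups then have the same conditional covariance $\Omega_{VV}^{-1}$ and the same regression matrix. This gives $v_j=\sigma_j^2v_j'$ and $B=D_{VV}B'D_{UU}^{-1}$. For the last identity, subtract the two Schur complement formulas of the form $(\Sigma_{UU})^{-1}=\Omega_{UU}-\Omega_{UV}\Omega_{VV}^{-1}\Omega_{VU}$. ∎

### S2. Proof of Lemma 2

**Step 1: quadratic forms in signs.** We claim that for $p\ge2$,
$$\|\xi^\top A\xi-\mathbb E\,\xi^\top A\xi\|_{L^p}\le Cp\|A\|_F.\tag{S.1}$$
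We may assume that $A$ is symmetric with zero diagonal. Following the proof of sign sub-Gaussianity in Barber and Kolar (2018), write $Z=W+K^{-1}g$, with independent $W\sim N(0,R-K^{-2}I)$ and $g\sim N(0,I)$.

The vector $h=\mathbb E(\xi\mid W)$ has coordinates $2\Phi(KW_j)-1$, where $\Phi$ is the standard normal distribution function. It is a smooth, centered, $C$-Lipschitz function of a standard Gaussian vector. Smooth functions $\phi$ of such a vector satisfy
$$\|\phi-\mathbb E\phi\|_{L^p}\le C\sqrt p\,\big\|\,\|\nabla\phi\|\,\big\|_{L^p}$$
(Pisier, 1986). Hence $\|v^\top h\|_{L^p}\le C\sqrt p\|v\|$. The triangle inequality in $L^{p/2}$, applied over the rows of $A$, gives $\|\,\|Ah\|\,\|_{L^p}\le C\sqrt p\|A\|_F$.

Put $u=\xi-h$, so that $\xi^\top A\xi=h^\top Ah+2h^\top Au+u^\top Au$. The gradient of the first term has norm at most $C\|Ah\|$, so its centered $L^p$ norm is at most $Cp\|A\|_F$. Given $W$, the coordinates of $u$ are independent, centered and bounded by two. The other two terms therefore have mean zero. The Hoeffding and Hanson–Wright inequalities, respectively, bound their $L^p$ norms by $Cp\|A\|_F$. This proves (S.1). The same decomposition gives $\|\tau\|\le C$.

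Bernstein's inequality now gives, for $x>0$,
$$\mathbb P\big\{|\langle A,\hat\tau-\tau\rangle|>C\|A\|_F(\sqrt{x/n}+x/n)\big\}\le2e^{-x}.\tag{S.2}$$
Let $\mathcal G$ be the event that
$$\|\hat\tau-\tau\|_\infty\le\lambda,\qquad\|\hat\tau-\tau\|\le C\Big(\sqrt{\frac dn}+\frac dn\Big),\qquad\max_{|U|\le L+1}\|(\hat\tau-\tau)_{UU}\|\le C\sqrt{\frac{L\log d}{n}}.$$
It has probability at least $1-Cd^{-2}$. The first bound follows from Hoeffding's inequality. The other two follow from (S.2) with $A=vv^\top$ and a union bound over $1/4$-nets and sets $U$.

**Step 2: linearization.** Put $\Lambda_{ij}=\frac\pi2\cos(\pi\tau_{ij}/2)$ and write $E=\Lambda\circ(\hat\tau-\tau)+Q$, where $\circ$ is the entrywise product. Since $2\lambda<1$, both $E$ and $Q$ have zero diagonal. On $\mathcal G$,
$$|Q_{ij}|\le C|\tau_{ij}|\lambda^2\le C|R_{ij}|\lambda^2.\tag{S.3}$$
Indeed, if $|\tau_{ij}|\le\lambda$, the linear piece is used, and $|Q_{ij}|\le C(\tau_{ij}^2\lambda+|\tau_{ij}|^3)$. If $|\tau_{ij}|>\lambda$, the Taylor remainder of the sine is at most $C(|\tau_{ij}|+\lambda)\lambda^2$, and using the linear piece adds at most $C\lambda^3$.

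**Step 3: part (a).** Let $A=\sum_i\alpha_iA_i$ with $\|\alpha\|=1$. The rows of $R$ have bounded Euclidean norm, and the off-diagonal entries of $A$ lie in rows or columns indexed by $U$. By (S.3) and (2.2),
$$|\langle A,Q\rangle|\le C\sqrt L\lambda^2\le C\lambda.$$
Apply (S.2) to $A\circ\Lambda$ with $x=7\ell\log d\le n$. A union bound over a $1/2$-net of at most $5^\ell\le d^{2\ell}$ vectors $\alpha$ proves (a).

**Step 4: part (b).** Step 2 also gives $|E_{ij}-\frac\pi2(\hat\tau-\tau)_{ij}|\le C|R_{ij}|\lambda$. The columns of this difference indexed by $U$ have Frobenius norm at most $C\sqrt L\lambda\le C\sqrt{d/n}$. This proves the first bound. It reduces the second to showing $\|(\hat\tau-\tau)_{:,U}\|\le C\sqrt{d/n}$.

For $n\ge d$ this follows from the definition of $\mathcal G$. For $n<d$, let $v$ be a unit vector supported on $U$. Since $\hat\tau$ is positive semi-definite,
$$\|\hat\tau v\|^2\le\|\hat\tau\|\,v^\top\hat\tau v\le Cd/n.$$
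Together with $\|\tau\|\le C$, this completes the proof. ∎

### S3. Proof of Theorem 1

Use the models of Section 3.1, and draw the entries of $G$ independently from $N(0,\nu^2)$, where $\nu=4\gamma/\sqrt d$. All constants in this section are absolute.

**Step 1: membership in $\mathcal P$.** For large $d$, standard Gaussian bounds show that the following hold together with probability at least $3/4$:

- $\|G\|\le3\nu\sqrt d=12\gamma$;
- every row and column of $G$ has squared norm at least $\nu^2d/10$;
- every squared entry is at most $8\nu^2\log d$.

After deleting any $L\le\sqrt d$ entries, each row and column then retains squared norm at least $\nu^2d/16=\gamma^2$. The entries of $a$ have absolute value at least one, and standardizing $y$ multiplies the entries of (3.2) by factors at least one. This proves (A3).

The eigenvalues of $H$ and $\tilde H$ lie in $[0.4,2]$. The latent covariance matrices differ from their values at $G=0$ by at most $C\gamma$ in operator norm. Their eigenvalues thus lie in $[1/3,3]$ when $\gamma_0$ is small. Condition (A2) always holds in the visible family, and it holds in the hidden family when $\delta\le\eta$.

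**Step 2: divergences.** Let $\mathbb Q_J$ be the law of all observations, averaged over the untruncated law of $G$.

In the visible family, the conditional law of the tails given the heads does not depend on $J$. Therefore
$$\mathrm{KL}(\mathbb Q_J\|\mathbb Q_\emptyset)\le C|J|m'\delta^2=C|J|(\delta/\epsilon_0)^2\log d.\tag{S.4}$$

In the hidden family, the observed heads $\bar x_b$ have law $N(0,H)$ for every $J$. In the second group,
$$z_b=a^\top\bar x_b+\delta\,\mathbf 1\{b\in J\}\,\bar x_{b1}.$$
Given $G$ and the heads, $J$ only shifts the mean of $y$. Convexity of the divergence gives
$$\mathrm{KL}(\mathbb Q_J\|\mathbb Q_\emptyset)\le\tfrac12m'\delta^2|J|q\nu^2\le8|J|m'\delta^2\gamma^2.\tag{S.5}$$

For a second bound, condition on the heads alone. Let $\zeta_b^J\in\mathbb R^{m+m'}$ list the values of $z_b$ over all observations. The rows of $G$ are independent. Hence the $q$ tail coordinates, each listed over all observations, are conditionally independent with law $N(0,\Gamma_J)$, where
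$$\Gamma_J=I+\nu^2\sum_b\zeta_b^J(\zeta_b^J)^\top\succeq I.$$
The sum of the two divergences between $N(0,\Gamma_J)$ and $N(0,\Gamma_\emptyset)$ equals
$$\tfrac12\big\|\Gamma_\emptyset^{-1/2}(\Gamma_J-\Gamma_\emptyset)\Gamma_J^{-1/2}\big\|_F^2\le\tfrac12\|\Gamma_J-\Gamma_\emptyset\|_F^2.$$

Write $\Gamma_J-\Gamma_\emptyset=\nu^2\sum_{b\in J}N_b$, where $N_b=\zeta_b^J(\zeta_b^J)^\top-\zeta_b^\emptyset(\zeta_b^\emptyset)^\top$. The $N_b$ are independent, and they have mean zero by (3.1). The vector $\zeta_b^J-\zeta_b^\emptyset$ has $m'$ independent $N(0,\delta^2)$ coordinates and is zero elsewhere. Cauchy–Schwarz and Gaussian fourth moments give
$$\mathbb E\|N_b\|_F^2\le\mathbb E\big\{\|\zeta_b^J-\zeta_b^\emptyset\|^2\,\|\zeta_b^J+\zeta_b^\emptyset\|^2\big\}\le C\delta^2m'(m+m').$$
Consequently
$$\mathrm{KL}(\mathbb Q_J\|\mathbb Q_\emptyset)\le Cq\nu^4|J|\delta^2mm'\le C|J|\delta^2\gamma^4mm'/d.$$
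Taking the smaller of this bound and (S.5), we obtain
$$\mathrm{KL}(\mathbb Q_J\|\mathbb Q_\emptyset)\le C|J|(\delta/\epsilon_1)^2\log d.\tag{S.6}$$

**Step 3: Fano's inequality.** For $1\le r\le k/4$, there is a family $\mathcal J$ of $r$-subsets of $[k]$ whose pairwise symmetric differences have size at least $r/2$, with $\log|\mathcal J|\ge cr\log(k/r)$ (Massart, 2007, Lemma 4.10). For $r\le\sqrt d$ and large $d$, this is at least $cr\log d$.

Take $\delta=c_2\epsilon_0$ in the visible family, or $\delta=c_2\min\{1,\eta,\epsilon_1\}$ in the hidden family, where $c_2\le1/10$ is a small constant. Draw $J$ uniformly from $\mathcal J$. The mutual information between $J$ and the data is at most $\max_J\mathrm{KL}(\mathbb Q_J\|\mathbb Q_\emptyset)$, which by (S.4) or (S.6) is at most $\frac18\log|\mathcal J|$.

By Fano's inequality, every estimator of $J$ errs with probability at least $3/4$ for large $d$. The matrices $G$ excluded in Step 1 have probability at most $1/4$. Thus, for some $J$ and some admissible $G$, the error probability is at least $1/2$.

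For (iii), use the hidden family with $r=1$, and note that the edge set determines $J$. For (ii), take $r=1$ and the family with the larger $\delta$, so that $\delta\ge c_2\epsilon/2$. For (i), use that family with $r=\lfloor s/8\rfloor$. Distinct members of $\mathcal J$ then give differential networks at Frobenius distance at least $(\delta/2)\sqrt{r/2}$. An estimate within less than half this distance determines $J$. ∎

### S4. Plug-in errors

From now on assume (2.2), and let $\mathcal G$ be the intersection of the events of Lemma 2 over all batches. We say that a statement holds *at level $\ell$* if the probability that $\mathcal G$ occurs and the statement fails is at most $Cd^{-4\ell}$. Objects computed from other batches may be treated as fixed, by conditioning.

Let $Y$ be the $d\times|V|$ matrix with $Y_{V,:}=I$ and $Y_{U,:}=-B^\top$. Then $\|Y\|\le C$, and its column $Y_j$ is supported on $U\cup\{j\}$.

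**Lemma 3.** *Consider a batch of size $n$ from either group. On $\mathcal G$, for all $|U|\le L$ and $i\in U$,*
$$\|\hat b_i-b_i\|\le C\sqrt{d/n},\qquad\|\hat b_i-b_i\|_\infty\le C\sqrt{L\log d/n}.\tag{S.7}$$
*Fix such a $U$, an integer $1\le\ell\le L$, sets $\mathcal F\subseteq U^2$ and $T\subseteq U$ of size at most $\ell$, and vectors $u_i\in\mathbb R^V$ of norm at most one. Then, at level $\ell$,*
$$\|(\hat P-P)_{\mathcal F}\|_F^2+\sum_{i\in T}\langle u_i,\hat b_i-b_i\rangle^2\le C\,\frac{\ell\log d}{n}.\tag{S.8}$$

*Proof.* Put $\rho=\sqrt{L\log d/n}$. By (2.2), $\rho$ is small and $\rho^2\le\sqrt{\log d/n}$. Lemma 2(b) gives
$$\|\hat P-P\|\le C\rho,\qquad\|\hat P-P+PE_{UU}P\|\le C\rho^2.$$
Apply Lemma 2(a) to the matrices $Pe_ie_j^\top P$, $(i,j)\in\mathcal F$, padded with zeros and divided by a constant. This bounds the first term of (S.8).

Next,
$$\hat B-B=(E_{VU}-BE_{UU})\hat P=Y^\top E_{:,U}\hat P,$$
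so (S.7) follows from Lemma 2(b). Moreover,
$$\langle u_i,\hat b_i-b_i\rangle=(Yu_i)^\top E_{:,U}Pe_i+(Yu_i)^\top E_{:,U}(\hat P-P)e_i.$$
Since $\|\sum_i\alpha_iYu_ie_i^\top P\|_F\le C\|\alpha\|$, Lemma 2(a) bounds the sum of squares of the first terms as required.

For each $i$, apply Lemma 2(a), with $L$ in place of $\ell$, to the matrices $Yu_ie_j^\top$, $j\in U$. This gives $\|(Yu_i)^\top E_{:,U}\|\le C\rho$, with total failure probability at most $2\ell d^{-5L}\le2d^{-4\ell}$. Each second term is therefore at most $C\rho^2\le C\sqrt{\log d/n}$ in absolute value. ∎

We record three facts about step 3 of Algorithm 1, which is also used in Algorithm 2. Put $\mu_i=\langle w_i,b_i\rangle$.

First, $\hat\sigma_i$ and $\sigma_i$ both lie in $\mathcal I$, so
$$|\hat\sigma_i-\sigma_i|\le C\min\{1,\eta\}.\tag{S.9}$$

Second, let $r_i=|\hat\mu_i'-\sigma_i\mu_i|+\sqrt K\,|\hat\mu_i-\mu_i|$. For every $t\in\mathcal I$, the quantities $\hat\mu_i'-t\hat\mu_i$ and $(\sigma_i-t)\mu_i$ differ by at most $r_i$. Comparing the minimizer with $t=\sigma_i$ gives
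$$|\mu_i|\,|\hat\sigma_i-\sigma_i|\le2r_i.\tag{S.10}$$

Third, suppose $\epsilon_1\le1$. Then
$$m\ge\sqrt{mm'}\ge\frac{\sqrt{d\log d}}{\gamma^2}\ge\frac{L\log d}{\sqrt{c_0}\,\gamma^2}.$$
Write $\hat b_i^{(1)}$ for the batch 1 estimate. By (S.8) and Lemma 1, fixed unit vectors $u_i$ satisfy, at level $\ell$,
$$|\langle u_i,\hat b_i^{(1)}-b_i\rangle|\le Cc_0^{1/4}\gamma\le\|b_i\|/2\qquad(i\in T).\tag{S.11}$$
Taking $u_i=b_i/\|b_i\|$ and using (S.7), we obtain
$$\langle\hat b_i^{(1)},b_i\rangle\ge\frac{\|b_i\|^2}{2},\qquad\mu_i\ge\frac{\|b_i\|^2/2}{\|b_i\|+C\sqrt{d/m}}\ge c\,\frac{\epsilon_0}{\epsilon_1}.\tag{S.12}$$

### S5. Proof of Theorem 2

Fix a nonempty symmetric $\mathcal F$ with $|\mathcal A^*\cup\mathcal F|\le2s$. Put $\ell=|\mathcal F|$, $T=\operatorname{nd}(\mathcal F)$ and $U=S\cup T$. We show that, at level $\ell$,
$$\|(\hat\Delta^U-\Delta^*)_{\mathcal F}\|_F\le C\sqrt\ell\,\epsilon.\tag{S.13}$$

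**Step 1: scales outside $U$.** Work with batch 2, and put $\rho=\sqrt{L\log d/m'}$, so that $\rho^2\le\epsilon_0$. We have $(RY_j)_U=0$ and $Y_j^\top RY_j=v_j$. The Schur complement formula therefore gives
$$\hat v_j=v_j+Y_j^\top EY_j-(EY_j)_U^\top\hat P(EY_j)_U.$$
By Lemma 2(b), the last two terms are $O(\rho)$ and $O(\rho^2)$, respectively. The same holds in the second group. Since $v_j,v_j'\in[K^{-2},1]$, Lemma 1 gives, uniformly in $j\in V$,
$$\hat\sigma_j-\sigma_j=\frac{\sigma_j}{2v_j}Y_j^\top EY_j-\frac{\sigma_j}{2v_j'}(Y_j')^\top E'Y_j'+O(\rho^2).\tag{S.14}$$
In particular $\|\hat D_{VV}\|\le C$.

Substitute (S.14) into $\langle w_i,(\hat D_{VV}-D_{VV})b_i'\rangle$. The remainder contributes at most $C\rho^2\|w_i\|\|b_i'\|\le C\epsilon_0$. The first term contributes $\langle A_i,E\rangle$, where
$$A_i=Y\operatorname{diag}\Big(\frac{\sigma_j}{2v_j}(w_i)_jB'_{ji}\Big)_{j\in V}Y^\top.$$
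The $V\times V$ block of $A_i$ is diagonal. The rows of $B'$ have bounded norm, so Cauchy–Schwarz gives
$$\Big\|\sum_i\alpha_iA_i\Big\|_F^2\le C\sum_j\Big(\sum_i\alpha_i(w_i)_jB'_{ji}\Big)^2\le C\sum_{i,j}\alpha_i^2(w_i)_j^2=C\|\alpha\|^2.$$
Lemma 2(a) applies conditionally on batch 1. The second term of (S.14) is treated in the same way. Hence, at level $\ell$,
$$\sum_{i\in T}\langle w_i,(\hat D_{VV}-D_{VV})b_i'\rangle^2\le C\ell\epsilon_0^2.\tag{S.15}$$

**Step 2: scales in $T$.** By (2.1),
$$\hat\mu_i'-\sigma_i\mu_i=\langle\hat D_{VV}w_i,\hat b_i'-b_i'\rangle+\langle w_i,(\hat D_{VV}-D_{VV})b_i'\rangle.$$
Also $\hat\mu_i-\mu_i=\langle w_i,\hat b_i-b_i\rangle$. Apply (S.8) to batch 3, conditionally on the other batches, and use (S.15). This gives $\sum_{i\in T}r_i^2\le C\ell\epsilon_0^2$ at level $\ell$.

If $\epsilon_1\le1$, then (S.10) and (S.12) give $\sum_{i\in T}(\hat\sigma_i-\sigma_i)^2\le C\ell\epsilon_1^2$. Combining this with (S.9), in all cases
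$$\sum_{i\in T}(\hat\sigma_i-\sigma_i)^2\le C\ell\min\{1,\eta,\epsilon_1\}^2.\tag{S.16}$$

**Step 3: entries.** For $(i,j)\in\mathcal F\subseteq T^2$, identity (2.1) gives
$$|\hat\Delta^U_{ij}-\Delta^*_{ij}|\le|\hat P_{ij}-P_{ij}|+K|\hat P'_{ij}-P'_{ij}|+C|P'_{ij}|\big(|\hat\sigma_i-\sigma_i|+|\hat\sigma_j-\sigma_j|\big).$$
The rows of $P'$ have bounded norm. Squaring, summing, and using (S.8) and (S.16) proves (S.13).

**Step 4: selection.** There are at most $d^{2\ell}$ sets $\mathcal F$ of size $\ell$. A union bound therefore gives $\Psi(\mathcal A^*,\Delta^*)\le C'\epsilon$ with probability at least $1-Cd^{-2}$, for some $C'$ depending only on $K$. The truth is a candidate, so $\Psi(\hat{\mathcal A},\hat\Delta)\le C'\epsilon$ as well.

Let $\mathcal F$ be symmetric with
$$\hat{\mathcal A}\,\triangle\,\mathcal A^*\subseteq\mathcal F\subseteq\hat{\mathcal A}\cup\mathcal A^*.$$
Then $\hat{\mathcal A}\cup\mathcal F=\mathcal A^*\cup\mathcal F$, and this set has size at most $2s$. Both criteria use the same fit for $\mathcal F$, so
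$$\|(\hat\Delta-\Delta^*)_{\mathcal F}\|_F\le2C'\epsilon\sqrt{|\mathcal F|}.$$
Taking $\mathcal F=\hat{\mathcal A}\cup\mathcal A^*$ proves the Frobenius bound.

If $\theta>2C'\epsilon$, take $\mathcal F$ to be the set of positions where the signs differ. The left side is at least $\theta\sqrt{|\mathcal F|}$, so $\mathcal F$ is empty. ∎

### S6. Proof of Theorem 3

Fix $i\le j$.

**Step 1: the selected set.** By (S.7) and (2.2), on $\mathcal G$ every estimated coefficient examined by the algorithm is within $\kappa/2$ of its true value.

Adding a node $l$ to $U$ increases $P_{ii}$ by $B_{li}^2/v_l\ge B_{li}^2$, and the analogous statement holds for $P_{jj}$, $P'_{ii}$ and $P'_{jj}$. Each addition therefore raises the sum of these four entries by at least $\kappa^2/4=16K^2/L$. The sum is at most $4K^2$, so there are at most $L/4$ additions.

Since $2+L/4<L$, the loop ends because no estimated coefficient exceeds $\kappa$. All coordinates of $b_i,b_j,b_i',b_j'$ are then at most $2\kappa$ in absolute value. From now on condition on batch 2, so that $U$ is fixed. It need not contain $S$.

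**Step 2: approximate versions of (2.1).** Put
$$g_i=\Sigma_{:,U}(\Sigma_{UU})^{-1}e_i,\qquad g_i'=\Sigma'_{:,U}(\Sigma'_{UU})^{-1}e_i,$$
and define $g_j,g_j'$ likewise. The vectors $g_i$ and $g_i'$ both equal $e_i$ on $U$. On $V$ they equal $b_i$ and $\beta_i=D_{VV}b_i'/\sigma_i$, respectively. They have bounded norm, and their restrictions to $S\cap V$ have norm at most $C\sqrt s\,\kappa$.

The identity $\Sigma'-\Sigma=\Sigma\Delta^*\Sigma'$ gives $P_{ij}-P'_{ij}/(\sigma_i\sigma_j)=g_i^\top\Delta^*g_j'$. Since $\|\Delta^*\|\le K$ and $\Delta^*$ is supported on $S^2$,
$$\Big|P_{ij}-\frac{P'_{ij}}{\sigma_i\sigma_j}-\Delta^*_{ij}\Big|\le C\sqrt s\,\kappa.\tag{S.17}$$

Next, $(\Omega g_i)_V=(\Omega'g_i')_V=0$. Hence $z=\Omega_{VV}(\beta_i-b_i)$ equals $(\Delta^*g_i')_V$, which is supported on $S\cap V$. It follows that
$$K^{-1}\|z\|^2\le z^\top\Omega_{VV}^{-1}z=z^\top(\beta_i-b_i)\le C\sqrt s\,\kappa\,\|z\|.$$
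Thus $\|\beta_i-b_i\|\le C\sqrt s\,\kappa$.

Moreover $\|D-I\|_F\le\|\Sigma'-\Sigma\|_F\le C\sqrt s$, so $\|(D_{VV}-I)b_i'\|\le C\sqrt s\,\kappa$. Consequently $h_i=b_i'-\sigma_ib_i$ satisfies
$$\|h_i\|\le C\sqrt s\,\kappa.\tag{S.18}$$

**Step 3: estimation error.** In Algorithm 2,
$$\hat\mu_i'-\sigma_i\mu_i=\langle w_i,\hat b_i'-b_i'\rangle+\langle w_i,h_i\rangle.$$
By (S.8), $r_i\le C\epsilon_0+|\langle w_i,h_i\rangle|$ at level one.

Suppose $\epsilon_1\le1$. Apply (S.11) in the direction of $h_i$, and use (S.12) and (S.18). At level one,
$$\frac{|\langle w_i,h_i\rangle|}{\mu_i}=\frac{|\langle\hat b_i^{(1)},h_i\rangle|}{\langle\hat b_i^{(1)},b_i\rangle}\le\frac{3\|h_i\|}{\|b_i\|}\le\frac{C\sqrt s\,\kappa}{\gamma}.$$
Together with (S.9), (S.10) and (S.12), this shows that for every value of $\epsilon_1$,
$$|\hat\sigma_i-\sigma_i|\le C\min\{1,\eta,\epsilon_1\}+C\sqrt s\,\kappa/\gamma.$$
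The same holds for $j$.

By (S.8), the errors of $\hat P_{ij}$ and $\hat P'_{ij}$ are at most $C\epsilon_0$ at level one. Now use (S.17), noting that $\gamma\le K$ whenever $\mathcal P$ is nonempty. This gives the asserted bound for the entry $(i,j)$ at level one. A union bound over at most $d^2$ entries completes the proof. ∎
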